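# One weakly convex regularizer for all linear inverse problems, within a factor two of the Bayes error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play (PnP) methods with a proximal denoiser treat many inverse problems with one weakly convex regularizer, chosen before the forward operator is known. This paper determines how much accuracy is lost in this way. For every bounded prior, we construct a single weakly convex regularizer whose global minimizers have at most twice the Bayes mean squared error, up to small remainder terms. The bound holds simultaneously for all linear operators of at least polylogarithmic stable rank, and for all noise levels above an arbitrary floor. The regularizer uses the measurement noise itself to imitate posterior sampling. We show that the factor two is optimal, even with a data-driven regularization parameter, that the weak convexity constant has to match the curvature of the data-fidelity term, and that the rank condition cannot be removed. The regularizer of the ideal MMSE denoiser satisfies no such guarantee.

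## 1 Introduction

We study the accuracy of the estimators

$$\hat x\in\operatorname*{arg\,min}_x\ \lambda f(x)+\phi(x),\qquad f(x)=\tfrac12\|Ax-y\|^2, \tag{1}$$

where $\lambda>0$ and $\phi$ is $M$-weakly convex, meaning that $\phi+\frac M2\|\cdot\|^2$ is convex. The observation is $y=AX+\nu W\in\mathbb R^m$. The image $X\in\mathbb R^n$ has law $p$, and $W$ is an independent standard Gaussian vector. We write $L_f=\|A\|^2$.

The smallest error of any estimator is the Bayes error

$$\operatorname{mmse}(A,\nu)=\mathbb E\|X-\mathbb E[X\mid y]\|^2 .$$

The posterior mean that attains it is specific to $(A,\nu)$. A learned regularizer is instead trained once and reused for deblurring, super-resolution, inpainting or tomography [5]. We ask whether a regularizer that depends only on $p$ can compete with the Bayes estimator for all operators at once.

### 1.1 Plug-and-Play with proximal denoisers

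PnP methods [23] replace the proximal operator of $\phi$ by a denoiser. A gradient-step denoiser $D=\mathrm{Id}-\nabla g$, where $\nabla g$ has Lipschitz constant $L_g<1$, is the proximal operator of a weakly convex function [10, 11]. With such a denoiser, PnP targets problem (1).

Hurault, Chambolle, Leclaire and Papadakis [10] prove convergence of the proximal gradient scheme Prox-PnP-PGD for $\lambda L_f+M<2$, and of a relaxed scheme for $\lambda L_fM<1$. Their aim is to obtain convergence without losing restoration quality. They decrease $M$ to allow larger $\lambda$, and note that nearly convex regularizers may be less accurate. These results do not say what accuracy a fixed $\phi$ can reach, or which values of $M$ it requires.

### 1.2 Variational and Bayesian estimators

Gribonval [6] showed that the MMSE denoiser solves a problem of the form (1). The extension to inverse problems [7] uses a regularizer that depends on $A$ and $\nu$. Liu [16] studies whether one regularizer can give the exact posterior mean at two noise levels. The optimal quadratic regularizer is independent of $A$ [2], but it only competes with affine estimators. For random designs, convex regularizers generally miss the Bayes error [4, 22].

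A posterior sample has error exactly $2\operatorname{mmse}$ (see [3]), and gives instance-optimal compressed sensing [12]. The closest work to ours is perturb-and-MAP sampling [20], with its continuous versions [14, 17]. It provides a *random* regularizer for which, at each *fixed* operator, the solution of (1) is a posterior sample. This does not give one regularizer for all operators. We will see that, for some priors, every realization fails on some operator.

### 1.3 Contributions and outline

In Section 2, we show that the regularizer of the MMSE denoiser can be worse than the Bayes estimator by a factor of order $n$, for all parameter values. We then construct another one. It ranks a list of samples of $p$, as in [14], but replaces the first samples by two-dimensional discs. Fitting the measurement noise along these discs produces the random perturbations that perturb-and-MAP would have to draw.

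In Section 3, Theorem 1 shows that this regularizer reaches $2\operatorname{mmse}$, up to remainder terms, for all operators of polylogarithmic stable rank or more, in the regime $\lambda L_f<M$. Corollary 1 gives the same guarantee for a smooth gradient-step denoiser with $L_g<1$.

In Section 4, we prove three converses. The factor two cannot be lowered (Theorem 2), $M$ cannot be a fixed fraction of $\lambda L_f$ (Proposition 3), and a rank condition is necessary (Theorem 3).

All results concern global minimizers of (1). We make no claim on the cost of computing them.

## 2 Universal Proximal Denoiser

This section introduces our regularizer. We first explain why the natural candidate is not suitable.

### 2.1 MMSE Denoiser

Training with the $\ell_2$ loss at noise level $\sigma$ targets the MMSE denoiser. By [6, 8], this denoiser is $\nabla h_\sigma=\operatorname{Prox}_{\phi^{\rm mmse}_\sigma}$, where

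$$h_\sigma(z)=\sigma^2\log\mathbb E\exp\frac{\langle z,X\rangle-\frac12\|X\|^2}{\sigma^2},\qquad \phi^{\rm mmse}_\sigma=h_\sigma^*-\tfrac12\|\cdot\|^2 .$$

**Proposition 1 (The MMSE denoiser is not universal, proof in Appendix A).** Let $n=2d+1$ and let $U$ be uniform on $[-1,1]^d$. Let $X$ equal $(d,U,0)$ or $(-d,0,U)$ with equal probabilities. Take $A(t,u,v)=u$ and $\nu=1$. Then $\operatorname{mmse}(A,\nu)=O(d)$. For all $\sigma,\lambda>0$, the solutions of (1) with $\phi=\phi_\sigma^{\rm mmse}$ satisfy $\mathbb E\|\hat x-X\|^2\ge d^2/2$.

### 2.2 Ranked Regularizer

Assume that $p$ is supported in the closed ball $\mathcal B_R$ of radius $R$ centered at $0$. Fix a noise floor $\sigma\in(0,R]$, and set

$$Q=3nR/\sigma,\qquad \Lambda=\log Q,\qquad K=\lceil Q^{14}\rceil .$$

Draw independent samples $X_1,X_2,\dots$ of $p$. Independently, draw $n\times2$ matrices $\Xi_1,\dots,\Xi_K$ with i.i.d. standard Gaussian entries. Define

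$$C_i=\begin{cases}X_i+(\operatorname{Im}\Xi_i\cap\mathcal B_R)&\text{if } i\le K,\\ \{X_i\}&\text{if } i>K,\end{cases}\qquad w_i=\max(i,K),$$

and

$$\phi_0(x)=\inf\{\log w_i:\ x\in C_i\},\qquad \inf\emptyset=+\infty. \tag{2}$$

The draw is made once, and $\phi_0$ is then a fixed function. Its domain lies in $\mathcal B_{2R}$. Its sublevel sets are finite unions of compact sets, so it is lower semicontinuous (lsc).

The discs have dimension two for the following reason. Fitting standard Gaussian noise along a plane lowers the quadratic cost by half a $\chi^2_2$ variable, which is an exponential variable $V$ of mean one. A disc with penalty $\log K$ therefore acts as a point of rank $Ke^{-V}$, and this rank is uniform on $[0,K]$. Each new observation thus reshuffles the first $K$ samples, and no operator can be aligned in advance with the best one.

### 2.3 Proximal Denoiser

We obtain weak convexity from the classical proximal hull [21, Example 1.44]. Let $\psi\ge0$ be proper and lsc, with domain in a closed ball $\mathcal B$. Set

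$$\psi^M(x)=\inf_\mu\int\Big(\psi(u)+\frac M2\|u-x\|^2\Big)\,\mu(du),$$

where $\mu$ ranges over the probability measures on $\mathcal B$ with mean $x$.

**Proposition 2 (Proximal hull).** The function $\psi^M$ is proper, lsc and $M$-weakly convex. If $\lambda L_f<M$, then $\lambda f+\psi^M$ and $\lambda f+\psi$ have the same minimizers.

*Proof.* The value $\psi^M(x)+\frac M2\|x\|^2$ is the infimum of $\int(\psi+\frac M2\|\cdot\|^2)\,d\mu$ under a linear constraint on $(x,\mu)$. It is therefore convex in $x$. By weak compactness, it is lsc and the infimum is attained. Dirac masses give $\psi^M\le\psi$.

If $\mu$ is optimal at $x$, expanding the quadratic $f$ around $x$ gives

$$\lambda f(x)+\psi^M(x)\ \ge\ \int(\lambda f+\psi)\,d\mu+\frac{M-\lambda L_f}2\int\|u-x\|^2\mu(du).$$

Hence the two minimum values agree, and $\mu=\delta_x$ at every minimizer of $\lambda f+\psi^M$. ∎

Our regularizer is

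$$\phi=(M\sigma^2\phi_0)^M. \tag{3}$$

For $M<1$, the denoiser $\operatorname{Prox}_\phi$ is single-valued and $1/(1-M)$-Lipschitz.

## 3 Near-Optimal Restoration for All Operators

We give the probabilistic tools in Section 3.1 and the main theorem in Section 3.2. We apply it to gradient-step denoisers in Section 3.3. The *stable rank* and the *effective noise level* of a problem are

$$r(A)=\frac{\|A\|_F^2}{\|A\|^2},\qquad \bar\nu=\frac{\nu\sqrt n}{\|A\|_F}.$$

### 3.1 Useful inequalities

Let $\Gamma\succeq0$ have trace $1$ and norm at most $1/r$. For $0<t\le r$ and $0\le s\le r/4$,

$$\mathbb P\big(|W^T\Gamma W-1|>4\sqrt{t/r}\big)\le2e^{-t},\qquad \mathbb E\,e^{sW^T\Gamma W}\le e^{2s}. \tag{4}$$

The first bound follows from [13, Lemma 1] and $\operatorname{tr}\Gamma^2\le1/r$. The second follows by diagonalizing $\Gamma$ and using $-\frac12\log(1-u)\le u$ on $[0,\frac12]$.

The next lemma adapts the Poisson race of [14, 15] to our ranks.

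**Lemma 1 (Race between ranked samples).** Let $\ell>0$ satisfy $\int\ell\,dp=1$. Let $\tau_1,\dots,\tau_K$ be i.i.d. uniform on $[0,K]$ and independent of $(X_i)$, and let $\tau_i=i$ for $i>K$. Set $\tilde S_i=\tau_i/\ell(X_i)$, $\tilde S=\inf_i\tilde S_i$ and $\kappa=1-2/K$. Then $\mathbb P(\tilde S>s)\le e^{-\kappa s}$. Moreover, for $a\ge1$ and measurable $c\ge0$,

$$\mathbb E\sum_i c(X_i)\,\mathbf 1\{\tilde S_i\le a\tilde S\}\le\frac a\kappa\int c\,\ell\,dp .$$

*Proof.* The function $N(t)=\sum_j\mathbb P(\tau_j<t)$ satisfies $(1-1/K)t\le N(t)\le t$. Each of its terms is at most $t/K$. Hence $\sum_{j\ne i}\mathbb P(\tilde S_j<s)\ge\kappa s$ for every $i$. By independence,

$$\mathbb P\big(\inf_{j\ne i}\tilde S_j\ge s\big)\le e^{-\kappa s}.$$

This gives the first claim. Conditioning the $i$-th term on $(X_i,\tau_i)$ bounds the sum in the second claim by

$$\int c(x)\sum_i\mathbb E\exp\Big(-\frac{\kappa\tau_i}{a\ell(x)}\Big)\,p(dx).$$

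We conclude with $\sum_i\mathbb Ee^{-u\tau_i}=\int_0^\infty ue^{-ut}N(t)\,dt\le1/u$. ∎

**Lemma 2 (Fit along a random disc, proof in Appendix B).** Let $B\in\mathbb R^{n\times n}$, $b=\|B\|_F$, $r=r(B)$ and $T\ge1$. Assume $r\ge2^{12}T$ and $b^2\ge64nT$. Set $\theta=32\sqrt{T/r}$ and $q(z)=\|B^Tz\|^2/b^2$. For a fixed $z$ and a standard Gaussian $n\times2$ matrix $\Xi$, define

$$G(\zeta)=\langle z,B\zeta\rangle-\tfrac12\|B\zeta\|^2,\qquad \Delta=\max_{\zeta\in\operatorname{Im}\Xi\cap\mathcal B_1}G(\zeta).$$

There is an exponential variable $V=V(z,\Xi)$ of mean one such that the following hold with probability at least $1-2e^{-T}$.

- (i) $V\le T$ and $\Delta\le2Tq(z)$.
- (ii) If $|q(z)-1|\le\theta$, then $|\Delta-V|\le4\theta T$, and every $\zeta\in\operatorname{Im}\Xi$ with $G(\zeta)\ge-1$ satisfies $\|\zeta\|\le20\sqrt{nT}/b$.

### 3.2 Error of the universal regularizer

We write $\operatorname{MSE}(A,\nu)=\mathbb E\max_{\hat x}\|\hat x-X\|^2$, where the maximum is over all solutions of (1). The expectation is over $(X,W)$ only.

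**Theorem 1 (One regularizer for all operators).** There is an absolute constant $C$ with the following property. Let $p$ be any probability measure on $\mathcal B_R\subset\mathbb R^n$, let $0<\sigma\le R$ and $M>0$, and set $\Lambda=\log(3nR/\sigma)$. There is a proper lsc $M$-weakly convex function $\phi$ such that, for **all** $m$, $A\in\mathbb R^{m\times n}$ and $\nu$ satisfying

$$\nu>\sigma\|A\|,\qquad r(A)\ge C\Lambda^3,$$

problem (1) with $\lambda=M\sigma^2/\nu^2$ verifies

$$\sqrt{\operatorname{MSE}(A,\nu)}\ \le\ \Big(1+C\sqrt{\Lambda^3/r(A)}\Big)\sqrt{2\operatorname{mmse}(A,\nu)}+C\sqrt\Lambda\;\bar\nu . \tag{5}$$

The function (3) has this property with probability at least $1-e^{-n^3}$ over its draw.

The condition $\nu>\sigma\|A\|$ is the same as $\lambda L_f<M$. The floor $\sigma$ enters the bound only through a logarithm.

As an example, take a circular blur with a nonnegative kernel of unit mass on $k$ pixels, followed by $s$-fold downsampling in each direction. Then $r(A)\ge n/(ks^2)$ and $\bar\nu^2\le ks^2\nu^2$. For inpainting with $m$ observed pixels, $r(A)=m$ and $\bar\nu^2=\nu^2n/m$. Suppose that $k$, $s$ and $n/m$ are bounded and that $R/\sigma$ is polynomial in $n$. Then the factor in front of $\sqrt{2\operatorname{mmse}}$ tends to one, and the square of the last term is $O(\nu^2\log n)$, the noise energy of logarithmically many pixels. On the instance of Proposition 1, the theorem gives an error $O(d)$ instead of $d^2/2$.

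We prove here the estimate for one operator. The passage to all operators is in Appendix C.

*Proof (one operator).*

**Reduction.** By scaling, take $R=1$. The statement is empty unless $n\ge C$, so we may assume that $Q$ exceeds any given absolute constant. By Proposition 2, the solutions of (1) are the minimizers of $f/\nu^2+\phi_0$.

These minimizers and the posterior depend on $y$ only through $A^Ty$. With $B=(A^TA)^{1/2}/\nu$, the pair $(X,A^Ty/\nu^2)$ has the law of $(X,B(BX+W))$, where $W$ is now $n$-dimensional. It therefore suffices to study

$$y=BX+W,\qquad \min_x\ \tfrac12\|y-Bx\|^2+\phi_0(x),\qquad \|B\|\le1/\sigma .$$

With $b=\|B\|_F$, we have $r(B)=r(A)$ and $\bar\nu=\sqrt n/b\ge\sigma\ge1/Q$.

Set $T=20\Lambda$. If $b^2<64nT$, then $\|\hat x-X\|\le3\le24\sqrt T\,\bar\nu$, and (5) holds. It remains to treat the set

$$\mathcal M=\{B\in\mathbb R^{n\times n}:\ \|B\|\le1/\sigma,\ \ r(B)\ge C\Lambda^3,\ \ \|B\|_F^2\ge64nT\}.$$

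Fix $B\in\mathcal M$, and let $\varepsilon=4\theta T=128\sqrt{T^3/r(B)}$. For $C$ large, Lemma 2 applies and $1/Q\le\varepsilon\le1/10$.

**A robust loss.** Let $\gamma$ be the standard Gaussian density and $p_B$ the density of $y$. Set $\ell(u)=\gamma(y-Bu)/p_B(y)$, so that the posterior is $\ell\,dp$. Define the scores

$$S_i=\min_{u\in C_i}\frac{w_i}{\ell(u)},\qquad S=\min_iS_i .$$

The minimum over $i$ exists because $\ell$ is bounded and $w_i\to\infty$. Up to a term independent of $(i,u)$, the quantity $\log(w_i/\ell(u))$ equals $\frac12\|y-Bu\|^2+\log w_i$.

Call a pair $(i,u)$ with $u\in C_i$ *near-optimal* if $w_i/\ell(u)\le e^{1/Q}S$. Define

$$\mathcal L_B=\begin{cases}\max\{\|u-X\|^2:\ (i,u)\text{ near-optimal}\}&\text{if }S\le Q,\\ 9&\text{otherwise.}\end{cases}$$

We have $0\le\mathcal L_B\le9$. We now bound its expectation over both $(X,W)$ and the draw of $\phi_0$.

**Comparison with the race.** For $i\le K$, apply Lemma 2 to $z_i=y-BX_i$ and $\Xi_i$, which gives $\Delta_i$ and $V_i$. Then

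$$S_i=Ke^{-\Delta_i}/\ell(X_i).$$

Given $(X,W,(X_j)_j)$, the $V_i$ are i.i.d. exponential. Thus the variables $\tau_i=Ke^{-V_i}$ are i.i.d. uniform on $[0,K]$ and independent of $(X,W,(X_j)_j)$. Define $\tilde S_i$ and $\tilde S$ as in Lemma 1, which applies conditionally on $(X,W)$.

Call an index $i\le K$ *irregular* if $|q(z_i)-1|>\theta$. Let $\Omega$ be the event on which:

- (a) the conclusions of Lemma 2 hold for every $i\le K$;
- (b) every irregular index satisfies $\ell(X_i)\,e^{2T(1+q(z_i))}<K/(2Q)$;
- (c) $\tilde S\le Q/2$.

Condition (a) fails with probability at most $2Ke^{-T}\le4Q^{-6}$. Condition (c) fails with probability at most $e^{-Q/4}$.

For (b), recall that $X_i$ is independent of $y$. Hence $\mathbb E[\ell(X_i)F(z_i)]=\mathbb EF(W)$ for every $F\ge0$. By a union bound, Markov's inequality, the Cauchy–Schwarz inequality and (4), condition (b) fails with probability at most

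$$2Q\,\mathbb E\big[e^{2T(1+q(W))}\mathbf 1\{|q(W)-1|>\theta\}\big]\le2Q\,e^{2T}\,e^{4T}\sqrt{2e^{-16T}}\le3Qe^{-2T}.$$

Therefore $\mathbb P(\Omega^c)\le Q^{-2}$.

On $\Omega$, irregular indices have $S_i>2Q$ and $\tilde S_i>2Q$, by (b) and Lemma 2(i). All other indices have $|\log(S_i/\tilde S_i)|\le\varepsilon$. By (c), it follows that $S\le e^\varepsilon\tilde S\le Q$.

Still on $\Omega$, let $(i,u)$ be near-optimal. Then $S_i\le2Q$, so $i$ is not irregular and $\tilde S_i\le e^{3\varepsilon}\tilde S$. Also $\ell(u)\ge e^{-1/Q}\ell(X_i)$, because $X_i\in C_i$. Lemma 2(ii) then gives $\|u-X_i\|\le20\sqrt T\bar\nu$ if $i\le K$, while $u=X_i$ if $i>K$. Consequently,

$$\sqrt{\mathcal L_B}\le\Big(\sum_i\|X_i-X\|^2\,\mathbf 1\{\tilde S_i\le e^{3\varepsilon}\tilde S\}\Big)^{1/2}+20\sqrt T\,\bar\nu+3\cdot\mathbf 1_{\Omega^c}.$$

Apply Lemma 1 with $c(x)=\|x-X\|^2$. Since $\ell\,dp$ is the posterior, $\mathbb E\int c\,\ell\,dp=2\operatorname{mmse}(B,1)$. Minkowski's inequality and $\sqrt{e^{3\varepsilon}/\kappa}\le1+2\varepsilon$ give

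$$\sqrt{\mathbb E\,\mathcal L_B}\le(1+2\varepsilon)\sqrt{2\operatorname{mmse}(B,1)}+20\sqrt T\,\bar\nu+3/Q. \tag{6}$$

This is the required estimate for one operator. ∎

### 3.3 Universal gradient-step denoiser

If $g$ is smooth and $L_g<1$, then $\mathrm{Id}-\nabla g=\operatorname{Prox}_{\phi_g}$, where

$$\phi_g=\big(\tfrac12\|\cdot\|^2-g\big)^*-\tfrac12\|\cdot\|^2 .$$

Up to a constant, this is the potential of [10, Proposition 1].

**Corollary 1 (Universal gradient-step denoiser, proof in Appendix D).** Let $p$ and $\sigma$ be as in Theorem 1. There is a nonnegative coercive function $g$ of class $\mathcal C^\infty$, with $L_g<1$, that has the following property. For $\phi=\phi_g$ and $\lambda=\sigma^2/(2\nu^2)$, the bound (5) holds with $2C$ in place of $C$, for all $(A,\nu)$ such that

$$\nu\ge2\sigma\|A\|,\qquad r(A)\ge C\Lambda^3,\qquad \bar\nu\le R.$$

Here $\lambda L_f\le1/8$. The solutions of (1) are fixed points of Prox-PnP-PGD, and its convergence condition in [10] is satisfied. The constraints imposed on the denoiser to obtain convergence are thus compatible with the factor two. The algorithm may still stop at a stationary point that is not a global minimizer.

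## 4 Limits of Operator-Independent Regularization

We now examine the constant and the two conditions of Theorem 1. The lower bounds hold for every measurable choice of a global minimizer.

We use the following scalar estimate twice. Let $e_\nu$ be the Bayes error for a uniform sign observed in Gaussian noise of level $\nu$. The sign estimator gives $e_\nu\le2e^{-1/(2\nu^2)}$. For fixed $\eta\in(0,\frac12]$, we deduce

$$\beta_\nu:=\mathbb P(1+\nu W_1\in[\eta,2\eta])\ge\frac{\eta}{\nu\sqrt{2\pi}}\,e^{-\frac{(1-\eta)^2}{2\nu^2}},\qquad \frac{e_\nu}{\beta_\nu}\xrightarrow[\nu\to0]{}0. \tag{7}$$

### 4.1 The factor two

In practice, $\lambda$ and the parameters of the denoiser are tuned for each problem. The next result allows for this, and assumes no regularity of the regularizers.

**Theorem 2 (The factor two is optimal, proof in Appendix E).** For every $\epsilon\in(0,1)$, there are $\nu,c>0$ such that the following holds for all large $n$. Let $p$ be uniform on $\{-1,1\}^n$, and let $\phi_1,\dots,\phi_N$ be proper functions with $N\le e^{cn}$. For each inpainting operator $A$, let $\hat x(A,y)$ minimize $\lambda f+\phi_k$, where $\lambda>0$ and $k$ may depend on $(A,y)$. Then there is an inpainting operator, keeping at least $n/2$ pixels, for which

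$$\mathbb E\|\hat x-X\|^2\ge(2-\epsilon)\operatorname{mmse}(A,\nu),\qquad \operatorname{mmse}(A,\nu)\ge cn .$$

These operators satisfy the assumptions of Theorem 1 with $\sigma=\nu/2$, and both remainder terms in (5) are negligible. The worst-case price of choosing the regularizer before the operator is therefore exactly a factor two, or about 3 dB.

### 4.2 The weak convexity constant

Theorem 1 applies whenever $\lambda L_f<M$. An elementary Lipschitz obstruction, in the spirit of [4, 19], shows that this threshold is sharp.

**Proposition 3 (Necessary nonconvexity).** For all $a\in[0,1)$ and $C'>0$, there is $\nu>0$ such that the following holds for every $n$. Let $p$ be uniform on $\{-1,1\}^n$ and $A=\mathrm{Id}$. If $\phi$ is proper, lsc and $M$-weakly convex with $M\le a\lambda L_f$, then

$$\mathbb E\|\hat x-X\|^2\ge C'\operatorname{mmse}(A,\nu)=C'e_\nu n .$$

*Proof.* The map $y\mapsto\hat x=\operatorname{Prox}_{\phi/\lambda}(y)$ is $1/(1-a)$-Lipschitz. Fix all coordinates of $y$ except $y_j$, and write $\hat x_j=h(y_j)$. Set $\eta=(1-a)/4$. For $t\in[\eta,2\eta]$, we have $h(t)-h(-t)\le1$, and therefore

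$$(1-h(t))^2+(1+h(-t))^2\ge1/2 .$$

The error on pixel $j$ is thus at least $\beta_\nu/4$. We conclude with (7). ∎

In particular, decreasing $M$ while increasing $\lambda$, as in [10], leaves the regime in which a constant-factor guarantee for all priors is possible.

### 4.3 The stable rank

Let $n=2d+1$ and $\epsilon\in(0,1)$, and let $U$ be uniform in the unit ball of $\mathbb R^d$. Let $X$ equal $(-1,\epsilon U,0)$ or $(1,0,\epsilon U)$ with equal probabilities.

**Theorem 3 (A rank condition is necessary, proof in Appendix F).** For this prior, $\nu=1$ and any proper lsc $\phi$, there is an operator $A$ with

$$r(A)\ge d/11,\qquad \|A\|<4\sqrt d\,\epsilon^{-4},\qquad \bar\nu\le2\epsilon,\qquad \operatorname{mmse}(A,1)\le5\epsilon^2,$$

such that the following hold for every choice of $\lambda>0$, possibly depending on $y$.

- (i) $\mathbb E\|\hat x-X\|^2\ge(C_1d)^{-d}$, where $C_1\ge2$ is an absolute constant.
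- (ii) If $\operatorname{dom}\phi\subset\operatorname{supp}p$, then $\mathbb E\|\hat x-X\|^2\ge0.3$.

For $d=1$, part (i) rules out any universal constant factor over all priors and all operators, already in $\mathbb R^3$. Now take $\epsilon=(C_1d)^{-2d}$ and $\sigma=\epsilon^4/(4\sqrt d)$. Then $\Lambda$ is of order $d\log d$, so Theorem 1 fails for some operators of stable rank of order $\Lambda/\log\Lambda$.

Part (ii) applies to every realization of the random regularizers of [14, 17], whose domains lie in the support of $p$. With $\epsilon=1/d$, their error stays above $0.3$ on some operator as $d\to\infty$. On all operators with the listed properties, Theorem 1 gives $O(1/d^2)$. A universal regularizer must therefore extend beyond the support of the prior, as the discs do.

## 5 Conclusion

For every bounded prior, one proximal denoiser defines variational estimators that are within a factor two of the Bayes error, up to the remainder terms in (5), on all linear problems of sufficient stable rank. Neither the factor two nor the threshold $\lambda L_f=M$ can be improved.

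This is an existence result. The regularizer is built from an infinite list of samples, the absolute constants are large, and we give no efficient way to find global minimizers. Posterior sampling itself is intractable in general under cryptographic assumptions [9]. The exact rank threshold, between $\Lambda/\log\Lambda$ and $\Lambda^3$, and the optimal additive term in (5) remain open.

## A Proof of Proposition 1 (The MMSE denoiser is not universal)

On the two components of the prior, $\|y\|^2$ has mean $4d/3$ and $d$ respectively, and variance $O(d)$. By Chebyshev's inequality, thresholding at $7d/6$ identifies the component with error probability $O(1/d)$. Returning the corresponding point $(\pm d,0,0)$ gives $\operatorname{mmse}=O(d)$.

Let $k$ be the function $h_\sigma$ associated with $U$, shifted so that $k(0)=0$. It is smooth and even. Its Hessian is a posterior covariance divided by $\sigma^2$, so $0\prec\nabla^2k\preceq\mathrm{Id}$ by the Brascamp–Lieb inequality. It follows that $k^*\ge\frac12\|\cdot\|^2$, and that $k^*$ is smooth near $0$ with $k^*(0)=0$ and $\nabla k^*(0)=0$. In particular, for $u\ne0$, the function $w\mapsto wk^*(u/w)$ is strictly decreasing where it is finite.

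Write $H(w)=w\log w+(1-w)\log(1-w)$. Up to a constant,

$$h_\sigma(z)=\max_{w\in[0,1]}\Big\{w\big(dz_t+k(z_u)\big)+(1-w)\big(-dz_t+k(z_v)\big)-\sigma^2H(w)\Big\}.$$

Taking conjugates, with $w=(1+t/d)/2\in[0,1]$, we get up to a constant

$$\phi^{\rm mmse}_\sigma(t,u,v)=\sigma^2H(w)+wk^*\Big(\frac uw\Big)+(1-w)k^*\Big(\frac v{1-w}\Big)-\frac12\|(t,u,v)\|^2 .$$

At $w=0$, the term $wk^*(u/w)$ is the indicator of $\{u=0\}$, and similarly for $v$ at $w=1$.

Let $y\ne0$, and suppose that $(t,u,v)$ solves (1) with $t<0$, so that $w<1/2$. Replacing it by $(-t,u,0)$ keeps $f$ unchanged and lowers the regularizer by

$$\Big[wk^*\Big(\frac uw\Big)-(1-w)k^*\Big(\frac u{1-w}\Big)\Big]+\Big[(1-w)k^*\Big(\frac v{1-w}\Big)-\frac12\|v\|^2\Big].$$

Both brackets are nonnegative, and the first is positive unless $u=0$. Hence $u=0$ and $(-t,0,0)$ is also a minimizer. But the derivative of the objective in $u$ at that point is $-\lambda y\ne0$, a contradiction.

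Thus $\hat t\ge0$ almost surely, and the squared error is at least $d^2$ on the second component. ∎

## B Proof of Lemma 2 (Fit along a random disc)

The assumptions give $\theta\le1/2$. Set $\xi=\Xi^TB^Tz/\|B^Tz\|$. If $B^Tz=0$, take instead $\xi=\Xi^Te_1$. In both cases $\xi$ is standard Gaussian in $\mathbb R^2$, so $V=\|\xi\|^2/2$ is exponential of mean one.

Let $\Sigma=\Xi^TB^TB\Xi/b^2$. Apply (4), with $t=16T$, to $c^T\Sigma c$ for the four unit vectors $c=e_1,e_2,(e_1\pm e_2)/\sqrt2$. Apply it also, with $\Gamma=\mathrm{Id}/n$, to the two columns of $\Xi$. Outside an event of probability $12e^{-16T}\le e^{-T}$, all entries of $\Sigma-\mathrm{Id}$ are at most $\theta/2$ in absolute value, and both columns have squared norm at most $2n$. Hence, with probability at least $1-2e^{-T}$,

$$\|\Sigma-\mathrm{Id}\|\le\theta,\qquad \|\Xi\|\le2\sqrt n,\qquad V\le T .$$

We work on this event. For $\zeta=\Xi c/b$,

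$$G(\zeta)=\sqrt{q(z)}\,\langle\xi,c\rangle-\tfrac12c^T\Sigma c .$$

The maximum over $c\in\mathbb R^2$ is attained at $c^*=\sqrt{q(z)}\,\Sigma^{-1}\xi$. Its value lies between $q(z)V/(1+\theta)$ and $q(z)V/(1-\theta)$. This proves (i).

Assume now $|q(z)-1|\le\theta$. Then $\sqrt{q(z)}\,\|\xi\|\le2\sqrt T$ and $\|c^*\|\le4\sqrt T$. Hence $\|\Xi c^*/b\|\le8\sqrt{nT}/b\le1$, and the unconstrained maximizer lies in the disc. It follows that

$$|\Delta-V|\le\frac{2\theta}{1-\theta}V\le4\theta T .$$

Finally, $G(\zeta)\ge-1$ implies $\frac14\|c\|^2\le2\sqrt T\|c\|+1$. Thus $\|c\|\le10\sqrt T$ and $\|\zeta\|\le20\sqrt{nT}/b$. ∎

## C Proof of Theorem 1 (Uniformity over the operators)

We keep the notation of Section 3.2. We combine concentration with a union bound, as in the derandomization of codes in [1]. The point is that no single set $C_i$ has much influence, since every weight $w_i$ is at least $K$.

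**Concentration.** Fix $B\in\mathcal M$ and set $\mathcal R(B)=\mathbb E_{X,W}\mathcal L_B$. This is a function of the independent sets $C_i$.

Whatever the position of $C_i$, the set $BC_i$ lies in a planar square of side $2/\sigma$. Integrating in coordinates adapted to this square gives

$$\mathbb E_y\max_{u\in C_i}\ell(u)=\int\max_{u\in C_i}\gamma(y-Bu)\,dy\le\Big(1+\frac2{\sigma\sqrt{2\pi}}\Big)^2\le Q^2 .$$

By Markov's inequality, $\mathbb P_y(S_i\le2Q)\le2Q^3/w_i$.

Replace $C_i$ by any other possible value. If both the old and the new score $S_i$ exceed $2Q$, then $\mathcal L_B$ does not change. Indeed, the event $\{S\le Q\}$ is then decided by the other indices, and on this event no near-optimal pair has index $i$. Hence $\mathcal R(B)$ changes by at most $c_i=36Q^3/w_i$.

McDiarmid's inequality [18] states that

$$\mathbb P\big(\mathcal R(B)>\mathbb E\mathcal R(B)+t\big)\le\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).$$

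It holds for countably many variables by martingale convergence. Since $\sum_iw_i^{-2}\le2/K$, we get

$$\mathbb P\big(\mathcal R(B)>\mathbb E\mathcal L_B+Q^{-2}\big)\le\exp\Big(-\frac K{1296\,Q^{10}}\Big)\le e^{-2Q^3}.$$

**A net of operators.** Let $\rho=1/(8Q^3)$, and let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathcal M$ for the operator norm. A volume comparison gives

$$|\mathcal N|\le\big(3/(\sigma\rho)\big)^{n^2}\le(8Q^4)^{n^2}\le e^{Q^3}.$$

With probability at least $1-e^{-Q^3}\ge1-e^{-n^3}$, the draw therefore satisfies

$$\mathcal R(B')\le\mathbb E\mathcal L_{B'}+Q^{-2}\quad\text{for all }B'\in\mathcal N. \tag{8}$$

We fix such a draw.

**Extension to all operators.** Let $B\in\mathcal M$, and choose $B'\in\mathcal N$ with $\|B-B'\|\le\rho$. Use the same $(X,W)$ in both problems. If $\|W\|\le Q^2$, then for every $u\in\mathcal B_2$,

$$\Big|\tfrac12\|W+B(X-u)\|^2-\tfrac12\|W+B'(X-u)\|^2\Big|\le3\rho\,(Q^2+3/\sigma)\le\frac1{2Q}.$$

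In that case every optimal pair $(i,\hat x)$ for $B$ is near-optimal for $B'$, and $\|\hat x-X\|^2\le\mathcal L_{B'}$. Since $\mathbb P(\|W\|>Q^2)\le Q^{-3}$, we obtain

$$\operatorname{MSE}(B,1)\le\mathcal R(B')+9Q^{-3}. \tag{9}$$

It remains to compare the right-hand side of (6) at $B'$ and at $B$. The laws of $(X,BX+W)$ and $(X,B'X+W)$ are within $\rho$ in total variation. Using the posterior mean of the first problem in the second gives

$$\operatorname{mmse}(B',1)\le\operatorname{mmse}(B,1)+4\rho .$$

Moreover, $\|B\|\ge b/\sqrt n\ge1$. The operator and Frobenius norms of $B'$ are therefore within a factor $1\pm\rho$ of those of $B$. Thus $\varepsilon$ and $\bar\nu$ change by at most a factor two.

Combining (6), (8) and (9), and absorbing the terms of order $1/Q$ by $1/Q\le\bar\nu$, proves (5). ∎

## D Proof of Corollary 1 (Universal gradient-step denoiser)

Take $\phi$ from (3), with $M=1/2$ and a draw for which Theorem 1 holds. The function $h=(\phi+\frac12\|\cdot\|^2)^*$ is convex with $2$-Lipschitz gradient. Hence the Moreau envelope $g_\infty=\frac12\|\cdot\|^2-h$ of $\phi$ has a $1$-Lipschitz gradient. Since $\phi\ge0$ has domain in $\mathcal B_{2R}$, we also have $g_\infty(x)\ge\frac12(\|x\|-2R)_+^2$.

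For $j\ge2$, let $g_j=(1-1/j)\,g_\infty*\chi_j$, where $\chi_j$ is an even smooth probability density supported in $\mathcal B_{1/j}$. Then $g_j$ is smooth and $L_{g_j}<1$. By the definition of the conjugate and Jensen's inequality,

$$\phi_{g_j}(x)\ge g_j(x)\ge\tfrac14(\|x\|-2R)_+^2. \tag{10}$$

The convex functions $\frac12\|\cdot\|^2-g_j$ converge locally uniformly to $h$. Conjugation preserves epi-convergence of proper lsc convex functions [21, Theorem 11.34], so $\phi_{g_j}$ epi-converges to $\phi$.

Suppose that no $g_j$ satisfies the corollary. After the reduction of Section 3.2, the bound fails for $g_j$ at some $B_j$ in the compact set

$$\{B:\ \|B\|\le1/(2\sigma),\ \ r(B)\ge C\Lambda^3,\ \ \|B\|_F\ge\sqrt n/R\}.$$

Along a subsequence, $B_j\to B$. For each $(X,W)$, the objective for $(B_j,\phi_{g_j})$ epi-converges to the objective for $(B,\phi)$. Cluster points of minimizers are therefore minimizers [21, Theorem 7.31].

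Epi-convergence also provides a bounded sequence $(x_j)$ with $\phi_{g_j}(x_j)$ bounded. Comparing with $x_j$ and using (10) bounds all minimizers by a constant times $1+\|W\|$, uniformly in $j$. The reverse Fatou lemma then gives

$$\limsup_j\operatorname{MSE}_{\phi_{g_j}}(B_j,1)\le\operatorname{MSE}_\phi(B,1).$$

The right-hand side of (5) is continuous in $B$, as seen in Appendix C, and increases strictly when $C$ is doubled. This contradicts Theorem 1. ∎

## E Proof of Theorem 2 (The factor two is optimal)

**Parameters.** Fix $\eta\in(0,1/20)$ and let $I=\{t:\eta\le|t|\le2\eta\}$. Let $Y$ be a uniform sign plus Gaussian noise of level $\nu$. Set $\beta=\mathbb P(Y\in I)\ge\beta_\nu$ and $\theta=\eta^3\beta$. By (7), we can fix $\nu$ so small that

$$e_\nu\le\eta\theta,\qquad \tanh(\eta/\nu^2)\ge1-\eta .$$

Set $c=\eta^2\theta^2$ and $\kappa=1-11\eta$.

**A random mask.** Hide each pixel independently with probability $\theta$, and let $H$ be the hidden set. The posterior mean $\bar x^H$ has coordinates $0$ on $H$ and $\tanh(y_j/\nu^2)$ outside $H$.

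Complete $y$ into $\tilde y\in\mathbb R^n$ by drawing each hidden coordinate independently from the law of $Y$ given $Y\in I$. Let $J=\{j:\tilde y_j\in I\}$, which contains $H$. By Bayes' rule, given $\tilde y$, the elements of $J$ belong to $H$ independently with probability

$$\pi=\frac\theta{\theta+(1-\theta)\beta}\le\eta^3 .$$

With probability tending to one, $\pi|J|\ge(1-\eta)\theta n$ and $\|\tilde y\|\le n$. We fix such a $\tilde y$. For $H\subset J$, let $x^H$ be the estimate computed from the coordinates of $\tilde y$ outside $H$. We write $\|\cdot\|_H$ for the norm restricted to $H$.

**Good masks.** Call $H$ *good* if

$$|H|\le(1+\eta)\theta n\quad\text{and}\quad\|x^H-\bar x^H\|^2\le\kappa^2\theta n .$$

For a good mask, since $\bar x^H$ vanishes on $H$ and $|\tilde y_j|\le2\eta$ there,

$$\|x^H-\tilde y\|_H\le\kappa\sqrt{\theta n}+2\eta\sqrt{|H|}\le(1-8\eta)\sqrt{\theta n}. \tag{11}$$

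Let $J^H=\{j\in J:|x_j^H-\tilde y_j|\ge1-4\eta\}$. This set contains every $j\in J\setminus H$ with $|x^H_j-\bar x^H_j|\le\eta$. For a good mask, we thus have $|J\setminus J^H|\le2\theta n/\eta^2$, and

$$\pi|J^H|\ge(1-3\eta)\theta n. \tag{12}$$

**Good masks are rare.** Sort the good masks into classes according to the index $k$ that is used and the integer part of $\|x^H-\tilde y\|^2$. Since $\|x^H-\tilde y\|\le3n$, there are at most $10Nn^2$ classes.

In one class, choose $H_0$ that minimizes $\phi_k(x^H)$. Let $H$ be any mask of this class. As $x^H$ is a minimizer and $\phi_k(x^{H_0})\le\phi_k(x^H)$, we have, whatever the value of $\lambda$,

$$\|x^H-\tilde y\|_{H^c}\le\|x^{H_0}-\tilde y\|_{H^c}.$$

The two full squared norms differ by at most one. Therefore

$$(1-4\eta)^2\,|H\cap J^{H_0}|\le\|x^{H_0}-\tilde y\|_H^2\le\|x^H-\tilde y\|^2_H+1 .$$

By (11) and $1-8\eta\le(1-4\eta)^2$, this gives $|H\cap J^{H_0}|\le(1-4\eta)\theta n$ for large $n$.

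Given $\tilde y$, the set $J^{H_0}$ is fixed. By (12), $|H\cap J^{H_0}|$ is binomial with at most $n$ trials and mean at least $(1-3\eta)\theta n$. By Hoeffding's inequality, the class has conditional probability at most $e^{-2cn}$. Summing over the classes, $H$ is good with conditional probability at most $10n^2e^{-cn}$, which tends to zero.

**Choice of the mask.** With probability tending to one, we thus have both $\big||H|-\theta n\big|\le\eta\theta n$ and $\|\hat x-\bar x^H\|^2>\kappa^2\theta n$. Hence there is a fixed $H$ of this size for which the second inequality has probability at least $1-\eta$. This mask keeps at least $n/2$ pixels, and

$$cn\le|H|\le\operatorname{mmse}\le|H|+ne_\nu\le(1+2\eta)\theta n .$$

By orthogonality of the posterior mean,

$$\mathbb E\|\hat x-X\|^2=\operatorname{mmse}+\mathbb E\|\hat x-\bar x^H\|^2\ge\Big(1+\frac{(1-\eta)\kappa^2}{1+2\eta}\Big)\operatorname{mmse}.$$

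The factor exceeds $2-\epsilon$ for small $\eta$. ∎

## F Proof of Theorem 3 (A rank condition is necessary)

Let $x_0=(t_0,u_0,v_0)$ minimize $\phi$ over $\mathcal B_3$. If $\phi$ is infinite on this ball, take $x_0=0$. The prior is invariant under $(t,u,v)\mapsto(-t,v,u)$, so we may assume $t_0\ge0$. Set

$$w=\frac{v_0}{1+t_0},\qquad s=\sqrt d\,\epsilon^{-4},\qquad A(t,u,v)=\big(t,\ s(v-tw)\big).$$

Since $\|w\|\le3$, we have $\|A\|^2\le11s^2$ and $\|A\|_F^2\ge ds^2$. The bounds on $r(A)$, $\|A\|$ and $\bar\nu$ follow. The whole first component of the prior is mapped to $(-1,sw)$, while $Ax_0=(t_0,sw)$.

**Bayes error.** Write $y=(y_1,y_2)$. Return $(-1,0,0)$ if $\|y_2/s-w\|\le\epsilon^3$, and $(1,0,0)$ otherwise. On the first component, the decision is wrong with probability at most $d/(s\epsilon^3)^2=\epsilon^2$. On the second, given the noise, it is wrong only if $\epsilon U$ falls in a ball of radius $\epsilon^3$. This has probability at most $\epsilon^{2d}\le\epsilon^2$. Hence $\operatorname{mmse}\le\epsilon^2+4\epsilon^2$.

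**(i)** Consider the event that $X$ belongs to the first component and $\|y-Ax_0\|\le1/4$. It requires $W$ to lie in a ball of radius $1/4$ whose center has norm at most $4$. This ball contains a cube of side $1/(2\sqrt{d+1})$, so the event has probability at least

$$\tfrac12\,e^{-10}\big(8\pi(d+1)\big)^{-(d+1)/2}.$$

On this event, there are two cases. If $\|\hat x\|>3$, then $\|\hat x-X\|>1$. Otherwise $\phi(\hat x)\ge\phi(x_0)$, so $\|A\hat x-y\|\le\|Ax_0-y\|\le1/4$ for any $\lambda>0$. Then $|\hat t-t_0|\le1/2$, while the first coordinate of $X$ is $-1$. In both cases $\|\hat x-X\|\ge1/2$, which proves (i).

**(ii)** Here $x_0$ is a global minimizer of $\phi$, and $t_0=1$. Suppose that $X$ belongs to the first component and $y_1>0$. Then $x_0$ has a strictly smaller data-fidelity term than every point of the first component, and no larger value of $\phi$. So $\hat x$ belongs to the second component, and $\|\hat x-X\|\ge2$. Therefore

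$$\mathbb E\|\hat x-X\|^2\ge\tfrac12\cdot4\cdot\mathbb P(W_1>1)\ge0.3 .$$

This proves (ii). ∎
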